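# Variational Inequalities and Exceptional Families of Elements. How Far δ-Pseudomonotonicity Can Be Weakened

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. Isac showed that a δ-pseudomonotone mapping has no exceptional family of elements on any unbounded closed convex set on which its variational inequality is solvable. He asked for other mappings with this property. We study the class $\mathcal F$ of all of them. Each member has an ordinal *order*, and order zero means δ-pseudomonotonicity, in the form used in Isac's proof. In a separable Hilbert space of dimension at least two, the orders of the completely continuous fields in $\mathcal F$ are exactly the countable ordinals. For $n\ge2$, an explicit polynomial gradient on $\mathbb R^n$ has order $\omega^{n-1}$. In $\mathbb R^n$ we give a necessary and sufficient condition for membership in $\mathcal F$ in which no feasible set occurs. It makes membership decidable for polynomial mappings with rational coefficients. Finally, Isac's class cannot be enlarged in dimension one, or among polynomial mappings of degree at most two.

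**Key words:** Variational inequalities, Exceptional family of elements, δ-pseudomonotone mappings, Ordinal rank

## 1. Introduction

Many equilibrium models lead to a variational inequality or a complementarity problem on an unbounded set. Solvability then depends on the behaviour of the mapping at infinity.

Isac, Bulavski and Kalashnikov [8] described this behaviour by the notion of *exceptional family of elements* (EFE), which was later adapted to variational inequalities; see [14]. In [7], Isac gave one definition for both problems. He proved that a completely continuous field without EFE defines a solvable problem.

The converse is false in general, but it holds for pseudomonotone mappings [6, 9]. Related necessary coercivity conditions for pseudomonotone and quasimonotone mappings are given in [1, 3]. Section 7 of [7] asks for classes of mappings for which the converse holds on every unbounded closed convex set, and gives one, the δ-pseudomonotone mappings. The second open problem of [7] asks for others.

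The generalized monotonicity assumptions in these papers compare the mapping at two points. To our knowledge, the class $\mathcal F$ of *all* mappings for which the converse holds has not been described. We describe it in this paper, and we measure its distance from Isac's class.

The measure, introduced in Section 3, is an ordinal called the order. Isac's argument excludes a remote exceptional element by comparing it with a solution, and this is order zero. At higher orders it must also be compared with exceptional elements found earlier.

In Section 4 we characterize $\mathcal F$ in Euclidean spaces. Sections 5 and 6 contain the lower bounds. A cubic gradient in the plane already has infinite order. In dimension at least two, every countable ordinal is the order of a real-analytic completely continuous field.

In Section 7 we give three situations in which Isac's theorem is optimal. The last section contains comments and open problems.

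## 2. Preliminaries

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space, $\Omega\subset H$ an unbounded closed convex set and $f:H\to H$ a mapping. The problem $VI(f,\Omega)$ asks for $x\in\Omega$ such that $\langle f(x),z-x\rangle\ge0$ for all $z\in\Omega$.

We call $y\in\Omega$ an *exceptional point* if, for some $\mu>0$,

$$\langle f(y)+\mu y,\ z-y\rangle\ge0\quad\text{for all }z\in\Omega .$$

By [7, Definition 6.1], an EFE is a family of exceptional points $x_r$, indexed by the real numbers $r>\operatorname{dist}(0,\Omega)$, such that $\|x_r\|\to\infty$ as $r\to\infty$. Nothing else is required of the dependence on $r$. Thus an EFE exists if and only if the set of exceptional points is unbounded.

**Definition 2.1.** We write $f\in\mathcal F$ if $f$ is without EFE on every unbounded closed convex set $\Omega\subset H$ for which $VI(f,\Omega)$ has a solution.

A *completely continuous field* is a mapping $I-T$, where $T$ is continuous and sends bounded sets to relatively compact sets. On each $\Omega$, such a field has a solution or an EFE [7, Theorem 5.1 and Proposition 6.1]. Hence it belongs to $\mathcal F$ exactly when solvability and absence of EFE are equivalent on every $\Omega$.

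The mapping $f$ is *pseudomonotone* if, for all $x,y\in H$,

$$\langle f(x),y-x\rangle\ge0\ \Longrightarrow\ \langle f(y),y-x\rangle\ge0. \tag{1}$$

It is *δ-pseudomonotone* if for each $x$ there is $\delta(x)$ such that (1) holds whenever $\|y\|>\delta(x)$.

**Remark 2.2.** In the printed Definition 7.1 of [7], the premise evaluates $f$ at the remote point. The proof of Theorem 7.2 of [7] uses (1) with $y$ remote. We use the term only in this second sense.

We say that a statement holds for all *remote* $y$ if it holds whenever $\|y\|$ exceeds a bound depending on the data already fixed. We write $\mathbb N=\{0,1,\dots\}$, and $\omega$ is the first infinite ordinal.

We need two classical facts from [11].

* A well-founded Borel relation on a Polish space has countable height (Theorem 31.1).
* The well-ordered subsets of $\mathbb Q$ form a complete coanalytic, hence non-Borel, subset of $2^{\mathbb Q}$ (Sections 27 and 32).

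## 3. Chains of exceptional points. The order of a mapping

**Definition 3.1.** A *chain* for $f$ is a finite or infinite sequence $(x_0,\mu_0),(x_1,\mu_1),\dots$ in $H\times\mathbb R$, with $\mu_0=0$ and $\mu_i>0$ for $i\ge1$, such that

$$\langle f(x_i)+\mu_ix_i,\ x_j-x_i\rangle\ge0\quad\text{for all }i,j. \tag{2}$$

An *extension* of a finite chain $\sigma$ is a chain obtained by appending one pair $(y,\mu)$. We then say that $y$ *extends* $\sigma$. The chain with the single term $(x,0)$ is denoted by $(x)$.

**Lemma 3.2.** *We have $f\notin\mathcal F$ if and only if there is an infinite chain with $\|x_i\|\to\infty$.*

*Proof.* A solution on $\Omega$, followed by exceptional points on $\Omega$, gives a chain. Conversely, let $\Omega$ be the closed convex hull of the points of such a chain. In (2) we may replace $x_j$ by any point of $\Omega$. So $x_0$ is a solution and the other $x_i$ are exceptional. □

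**Lemma 3.3.** *Let $\sigma=((x_i,\mu_i))_{i\le m}$ be a chain and $\|y\|>\max_i\|x_i\|$. Then $y$ extends $\sigma$ if and only if, for every $i\le m$,*

$$\langle f(x_i)+\mu_ix_i,\ y-x_i\rangle\ge0\qquad\text{and}\qquad\langle f(y),y-x_i\rangle<0. \tag{3}$$

*Proof.* Besides the first inequalities, we need $\mu>0$ such that $\langle f(y),y-x_i\rangle+\mu\langle y,y-x_i\rangle\le0$ for all $i$. Since $\langle y,y-x_i\rangle>0$, such a $\mu$ exists exactly when the second inequalities hold. □

**Definition 3.4.** The *rank* of a finite chain is defined by transfinite recursion: $\operatorname{rk}\sigma\le\alpha$ if there is $\delta$ such that every extension of $\sigma$ by a point of norm greater than $\delta$ has rank less than $\alpha$. The rank is the least such ordinal $\alpha$, and it is $\infty$ if there is none. The *order* of $f$ is

$$\operatorname{ord}f=\sup_{x\in H}\operatorname{rk}(x).$$

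We will use two consequences of the definition, the first obtained by transfinite induction.

**(U)** Suppose that an ordinal $w(\sigma)$ is assigned to each finite chain, and that $w$ decreases strictly under every extension by a remote point. Then $\operatorname{rk}\sigma\le w(\sigma)$.

**(L)** If $\sigma$ has extensions of rank at least $\beta$ by points of arbitrarily large norm, then $\operatorname{rk}\sigma\ge\beta+1$.

**Theorem 3.5.** *Let $f:H\to H$ be any mapping.*

1. *$\operatorname{ord}f=0$ if and only if $f$ is δ-pseudomonotone.*
2. *$\operatorname{ord}f$ is an ordinal if and only if $f\in\mathcal F$.*
3. *If $H$ is separable and $f\in\mathcal F$ is continuous, then $\operatorname{ord}f$ is countable.*

*Proof.* By Lemma 3.3, a remote point $y$ extends $(x)$ exactly when (1) fails. This proves the first assertion.

Suppose that $f\notin\mathcal F$, and take an infinite chain as in Lemma 3.2. Its finite subsequences beginning with $(x_0,0)$ are chains. Each has extensions of the same kind by points of arbitrarily large norm. By (L), there cannot be a least ordinal among their ranks. Hence $\operatorname{rk}(x_0)=\infty$.

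Suppose that $f\in\mathcal F$. Write $\tau\prec\sigma$ if $\tau$ extends $\sigma$ by a point whose norm exceeds the number of terms of $\sigma$. By Lemma 3.2 this relation is well founded. Its height function $w(\sigma)=\sup\{w(\tau)+1:\tau\prec\sigma\}$ satisfies (U), which proves the second assertion.

If moreover $H$ is separable and $f$ is continuous, then $\prec$ is a Borel relation on the Polish space of finite sequences in $H\times\mathbb R$. Its height is therefore countable. □

**Remark 3.6.** Multiplying $f$ by a positive function $\lambda$ does not change the order. Indeed, the chains correspond under $\mu_i\mapsto\lambda(x_i)\mu_i$.

## 4. A necessary and sufficient condition in Euclidean spaces

Definition 2.1 refers to all closed convex sets, and Lemma 3.2 refers to infinite sequences. In $\mathbb R^n$ both can be replaced by finitely many real parameters.

We use the familiar decomposition of a sequence into directions of decreasing magnitude; see for example [5]. Bukh and Matoušek [2] used separation of scales in a similar way to decide Ramsey-type statements.

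A *frame* is an orthonormal list $A=(a_1,\dots,a_p)$ in $\mathbb R^{n+1}$, possibly empty. For $\varepsilon>0$ put

$$V(A,\varepsilon)=\Big\{\sum_{i=1}^p t_ia_i:\ t_i>0\ (i\le p),\ \ t_{i+1}<\varepsilon t_i\ (i<p)\Big\},$$

with $V(A,\varepsilon)=\{0\}$ for the empty frame. A sequence *follows* $A$ if, for every $\varepsilon>0$, it eventually lies in $V(A,\varepsilon)$.

The *sign* of a finite list of numbers is the sign of its first nonzero entry, or $0$ if there is none. For a vector $b$, let $\operatorname{sg}(A,b)$ be the sign of $(\langle a_1,b\rangle,\dots,\langle a_p,b\rangle)$. For a frame $B=(b_1,\dots,b_q)$, let $\operatorname{sg}(A,B)$ be the sign of the matrix $(\langle a_i,b_j\rangle)$ read row by row.

**Lemma 4.1.**

1. *Every sequence has a subsequence that follows a frame.*
2. *If $(u_k)$ follows $A$ and $b$ is fixed, then $\langle u_k,b\rangle$ has sign $\operatorname{sg}(A,b)$ for all large $k$.*
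3. *If $(v_j)$ follows $B$, then $\operatorname{sg}(A,v_j)=\operatorname{sg}(A,B)$ for all large $j$.*

*Proof.* (1) We use induction on the dimension of the space. If infinitely many terms vanish, take the empty frame. Otherwise we may assume that $u_k/\|u_k\|\to a_1$. Then $u_k=t_ka_1+u_k'$ with $u_k'\perp a_1$, with $t_k>0$ for large $k$, and with $\|u_k'\|/t_k\to0$. Apply the induction hypothesis to $(u_k')$ in $a_1^\perp$.

(2) If $\langle a_i,b\rangle$ is the first nonzero entry, then $\langle u_k,b\rangle=\langle u_k,a_i\rangle(\langle a_i,b\rangle+o(1))$, and $\langle u_k,a_i\rangle>0$ for large $k$. If all entries vanish, then $\langle u_k,b\rangle=0$ eventually.

(3) By (2), for large $j$ each number $\langle a_i,v_j\rangle$ has the sign of the $i$-th row. □

For $y\in\mathbb R^n$ and $\mu\ge0$ we define two vectors of $\mathbb R^{n+1}$:

$$\hat y=(y,1),\qquad\Phi(y,\mu)=\big(f(y)+\mu y,\ -\langle f(y)+\mu y,y\rangle\big).$$

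Thus $\langle\Phi(y,\mu),\hat z\rangle=\langle f(y)+\mu y,z-y\rangle$.

**Definition 4.2.** A pair of frames $(A,B)$ is *admissible at* $x\in\mathbb R^n$ if the four signs

$$\operatorname{sg}(A,B),\quad\operatorname{sg}(B,A),\quad\operatorname{sg}(A,\Phi(x,0)),\quad\operatorname{sg}(B,\hat x)$$

are nonnegative.

**Theorem 4.3.** *A mapping $f:\mathbb R^n\to\mathbb R^n$ belongs to $\mathcal F$ if and only if, for every $x$ and every pair $(A,B)$ admissible at $x$, there is $\delta>0$ such that no $y\in\mathbb R^n$ and $\mu>0$ satisfy*

$$\|y\|>\delta,\qquad\hat y\in V(A,1/\delta),\qquad\Phi(y,\mu)\in V(B,1/\delta). \tag{4}$$

*Proof.* Suppose that $f\notin\mathcal F$. Take a chain as in Lemma 3.2, and put $u_k=\hat x_k$, $v_k=\Phi(x_k,\mu_k)$. Then $\langle u_k,v_j\rangle\ge0$ for all $j,k\ge0$. Keeping the first term and passing to a subsequence, we may assume that $(u_k)$ follows a frame $A$ and $(v_k)$ follows a frame $B$.

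Lemma 4.1(2) gives

$$\operatorname{sg}(A,v_j)\ge0\quad\text{and}\quad\operatorname{sg}(B,u_j)\ge0\quad\text{for all }j\ge0. \tag{5}$$

For $j=0$ these are the last two conditions of Definition 4.2. For large $j$ they give the first two, by Lemma 4.1(3). So $(A,B)$ is admissible at $x_0$, while (4) has solutions for every $\delta$.

Conversely, suppose that $(A,B)$ is admissible at $x$ and that, for each integer $k\ge1$, a pair $(x_k,\mu_k)$ satisfies (4) with $\delta=k$. Put $x_0=x$, $\mu_0=0$, and define $u_k,v_k$ as before. These sequences follow $A$ and $B$. By admissibility and Lemma 4.1(3), (5) holds after we delete finitely many terms of positive index.

By Lemma 4.1(2), for each $j$ we then have $\langle u_k,v_j\rangle\ge0$ and $\langle u_j,v_k\rangle\ge0$ for all large $k$. We can therefore choose indices $0=k_0<k_1<\cdots$ successively so that these inequalities hold for any two of them. The resulting subsequence is a chain whose norms tend to infinity. Hence $f\notin\mathcal F$. □

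**Corollary 4.4.** *For fixed $n$ and $d$, the polynomial mappings $\mathbb R^n\to\mathbb R^n$ of degree at most $d$ that belong to $\mathcal F$ form a semialgebraic set in the space of coefficients. There is an algorithm that decides whether a polynomial mapping with rational coefficients belongs to $\mathcal F$.*

*Proof.* A frame has at most $n+1$ vectors. So the condition of Theorem 4.3 is an explicit first-order formula over the ordered field $\mathbb R$, with the coefficients of $f$ as free variables. By Tarski's theorem [12], an equivalent formula without quantifiers can be computed. □

## 5. Direct sums of pseudomonotone functions

Let $\varphi:\mathbb R\to\mathbb R$ be continuous, with $s\varphi(s)>0$ for $s\ne0$. Such a function is pseudomonotone. Its direct sums show that infinite orders occur for very simple mappings.

The counting argument below is the one behind Dickson's lemma and the maximal order type of $\mathbb N^n$ [4].

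**Theorem 5.1.** *Let $\varphi$ be as above, let $n\ge2$, and put*

$$f(y)=(\varphi(y_1),\dots,\varphi(y_n)),\qquad a=\liminf_{|s|\to\infty}s\varphi(s).$$

1. *If $a=\infty$, then $f$ is δ-pseudomonotone.*
2. *If $0<a<\infty$, then $f\in\mathcal F$ and $\operatorname{ord}f=\omega^{n-1}$.*
3. *If $a=0$, then $f\notin\mathcal F$.*

*Proof.* We have $\langle f(y),y-z\rangle=\sum_i\varphi(y_i)(y_i-z_i)$, and

$$\varphi(y_i)(y_i-z_i)\ge|\varphi(y_i)|\,(|y_i|-|z_i|). \tag{6}$$

Replacing $f(y)$ by $-f(-y)$ does not change the order. So we may assume that the lower limit $a$ is approached along a sequence tending to $+\infty$.

(1) Fix $z$. By (6), every term of the sum is bounded below, and the term with the largest $|y_i|$ tends to $+\infty$ with $\|y\|$. So the conclusion of (1) holds for remote $y$.

(2) *Upper bound.* Put $\varepsilon=a/(4n)$. Choose $0=r_0<r_1<\cdots\to\infty$ such that

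$$(r_{j+1}-r_j)|\varphi(s)|\le\varepsilon\quad\text{whenever }r_j\le|s|<r_{j+1}.$$

Let $k(y)\in\mathbb N^n$ have $i$-th coordinate $j$ when $r_j\le|y_i|<r_{j+1}$. We order $\mathbb N^n$ coordinatewise.

Fix $z$, and let $y$ be remote with $k(y)\ge k(z)$. By (6), every term of the sum is at least $-\varepsilon$. The largest coordinate of $y$ in absolute value satisfies $|y_i|\ge2|z_i|$ and $y_i\varphi(y_i)\ge a/2$, so its term is at least $a/4$. Hence $\langle f(y),y-z\rangle>0$. By Lemma 3.3, every remote $y$ that extends a chain $\sigma$ therefore satisfies

$$k(y)\in D(\sigma):=\{k\in\mathbb N^n:\ k\not\ge k(z)\text{ for every point }z\text{ of }\sigma\}.$$

Call a *$d$-flat* a subset of $\mathbb N^n$ obtained by fixing $n-d$ coordinates. The set $D(\sigma)$ is covered by finitely many $(n-1)$-flats, since each of its elements has a coordinate smaller than the corresponding coordinate of $k(x_0)$. To a finite cover containing $m_d$ flats of dimension $d$, for $0\le d\le n-1$, assign the weight

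$$\omega^{n-2}m_{n-1}+\dots+\omega^0m_1<\omega^{n-1}.$$

The $0$-flats are not counted. Let $w(\sigma)$ be the least weight of such a cover of $D(\sigma)$, and fix a cover of this weight.

Let $\tau$ extend $\sigma$ by a remote point $y$. Then $k(y)$ avoids the finitely many $0$-flats of the cover, so it lies in a flat $E$ of the cover of dimension $d\ge1$. An element of $E\cap D(\tau)$ is smaller than $k(y)$ in one of the free coordinates of $E$. Thus $E\cap D(\tau)$ is covered by finitely many $(d-1)$-flats.

Replacing $E$ by these flats gives a cover of $D(\tau)$ of smaller weight. Hence $w(\tau)<w(\sigma)$, and (U) gives $\operatorname{ord}f\le\omega^{n-1}$. In particular $f\in\mathcal F$.

*Lower bound.* Choose positive numbers $c_0,c_1,\dots$ with $c_{j+1}\ge5nc_j$ and $a/2\le c_j\varphi(c_j)\le2a$. For $l\in\mathbb N^{n-1}$ and $j\in\mathbb N$, give the point

$$y(l,j)=(c_{l_1},\dots,c_{l_{n-1}},c_j)$$

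the label $\omega^{n-2}l_1+\dots+\omega^0l_{n-1}$. Every ordinal below $\omega^{n-1}$ is a label.

We show by induction on $\alpha<\omega^{n-1}$ that a chain $\sigma$ of such points, all with labels at least $\alpha$, has rank at least $\alpha$. Let $\beta<\alpha$ and let $y=y(l,j)$ have label $\beta$. Let $(z,\mu)$ be a term of $\sigma$. Since $z$ has a larger label, $z_i\ge5ny_i$ for some $i<n$. All coordinates are positive, so

$$\langle f(y),y-z\rangle\le2an-5n\cdot\frac a2<0.$$

The last coordinate of $f(z)+\mu z$ is positive, so $\langle f(z)+\mu z,y-z\rangle\to+\infty$ as $j\to\infty$. By Lemma 3.3, $y$ extends $\sigma$ for all large $j$. These extensions have rank at least $\beta$ by induction, and (L) gives $\operatorname{rk}\sigma\ge\beta+1$. This completes the induction, and chains with one term give $\operatorname{ord}f\ge\omega^{n-1}$.

(3) Choose positive $c_j\to\infty$ with $c_j\varphi(c_j)\to0$. Let $\sigma$ be a finite chain of points of the form $(t,0,\dots,0,c)$ with $t>1$ and $c>0$. Take $t'>1$ smaller than all their first coordinates, and put $y=(t',0,\dots,0,c_j)$. For each term $(z,\mu)$ of $\sigma$, as $j\to\infty$,

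$$\langle f(y),y-z\rangle\to\varphi(t')(t'-z_1)<0,\qquad\langle f(z)+\mu z,y-z\rangle\to+\infty.$$

So $\sigma$ has extensions of the same form by points of arbitrarily large norm. Repeating this step and using Lemma 3.2, we obtain $f\notin\mathcal F$. □

**Corollary 5.2.** *For $n\ge2$, the gradient of $P(y)=\prod_{i=1}^n(1+y_i^2)$ belongs to $\mathcal F$ and has order $\omega^{n-1}$.*

*Proof.* We have $\nabla P=2Pf$, where $\varphi(s)=s/(1+s^2)$ and $a=1$. Apply Remark 3.6. □

**Remark 5.3.** Let $n=2$ and $\Omega=\{y\ge0:\ y_1+y_2\ge16\}$. A minimizer of $P$ on $\Omega$ solves $VI(\nabla P,\Omega)$, so there is no EFE. Yet the Harker–Pang condition of [7, Definition 6.4] fails. Indeed, every $z\in\Omega$ has a coordinate at least $8$, say $z_1$, and then $\langle\nabla P(y),y-z\rangle<0$ for all $y=(1,s)$ with $s\ge15$.

**Remark 5.4.** If $0\in\Omega$, a nonzero exceptional point satisfies $\langle f(y),y\rangle<0$. Hence the mappings of Theorem 5.1(3) are without EFE on every closed convex cone. Complementarity problems alone therefore do not determine membership in $\mathcal F$.

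## 6. Completely continuous fields of every countable order

We now show that the bound in Theorem 3.5(3) is exact.

**Theorem 6.1.** *Let $\dim H\ge2$. Every countable ordinal is the order of a real-analytic completely continuous field $I-T$ on $H$, where the range of $T$ lies in a line.*

*Proof.* Fix orthonormal vectors $e_1,e_2$, and write $s_y=\langle y,e_1\rangle$, $t_y=\langle y,e_2\rangle$.

Choose pairwise disjoint intervals $I_q=\,]a_q,b_q[\,\subset\,]0,1[$, $q\in\mathbb Q$, such that $I_p$ lies to the left of $I_q$ when $p<q$. The gaps of the Cantor set can be indexed in this way. Choose distinct integers $n_q\ge3/(b_q-a_q)$.

Let $\chi,\psi:\mathbb R\to[0,1]$ be smooth. We require $\chi=0$ on $]-\infty,0]$, $\chi=1$ on $[1,\infty[$, $\psi=0$ outside $]1,3[$ and $\psi(2)=1$. For $L\subset\mathbb Q$ put

$$G_L(s,t)=\sum_{q\in L}s^3\,\chi(s-n_q)\,\psi\big(s(b_q-t)\big).$$

The sum is locally finite. If its $q$-th term is nonzero, then

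$$s>n_q\quad\text{and}\quad b_q-3/s<t<b_q, \tag{7}$$

so $t\in I_q$. At most one term is therefore nonzero at any point, and $0\le G_L\le\max(s,0)^3$.

Let $G:\mathbb R^2\to\mathbb R$ be any continuous function with $|G-G_L|\le1$. By Whitney's approximation theorem [13], $G$ may be chosen real-analytic. Consider the completely continuous field

$$f(y)=y+G(s_y,t_y)\,e_2 .$$

For fixed $z$ and $\|y\|\to\infty$ we have

$$\langle f(y),y-z\rangle=(1+o(1))\|y\|^2+G_L(s_y,t_y)(t_y-t_z). \tag{8}$$

For a finite chain $\sigma$, let $m(\sigma)$ be the least value of $t_z$ among its points, and put

$$L(\sigma)=\{q\in L:\ b_q\le m(\sigma)\}.$$

This is an initial segment of $L$. If $\tau$ extends $\sigma$ by a point $y$ with $t_y\in I_q$ and $q\in L(\sigma)$, then

$$L(\tau)=\{p\in L:\ p<q\}. \tag{9}$$

We prove two facts.

*(a) Every remote $y$ that extends $\sigma$ satisfies $t_y\in I_q$ for some $q\in L(\sigma)$.*

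Write $m=m(\sigma)$. By (3) and (8), $G_L(s_y,t_y)(m-t_y)>\|y\|^2/2$. Hence $(s_y,t_y)$ satisfies (7) for some $q\in L$. Moreover $0<t_y<m$ and $ms_y^3>\|y\|^2/2$.

Suppose that $q\notin L(\sigma)$. Then $m\in I_q$, so $q$ is determined by $\sigma$. By (7), $s_y<3/(b_q-m)$. This bounds $\|y\|$ in terms of $\sigma$, and (a) follows.

*(b) Suppose that $s_z>0$ for all points $z$ of $\sigma$, and let $q\in L(\sigma)$. Then $y=se_1+(b_q-2/s)e_2$ extends $\sigma$ for all large $s$.*

For large $s$ we have $t_y\in I_q$ and $G_L(s_y,t_y)=s^3$. Let $(z,\mu)$ be a term of $\sigma$. Since $t_y-t_z\le-2/s$, (8) gives

$$\langle f(y),y-z\rangle\le(1+o(1))s^2-2s^2<0.$$

Also $\langle f(z)+\mu z,y-z\rangle=(1+\mu)s_zs+O(1)\to+\infty$. Lemma 3.3 gives (b).

Now let $L$ be well ordered. By (a), (9) and (U), the rank of $\sigma$ is at most the order type of $L(\sigma)$. By (b), (9), (L) and induction on this type, equality holds when $s_z>0$ for all points of $\sigma$. For $\sigma=(e_1+e_2)$ we have $L(\sigma)=L$. Hence $\operatorname{ord}f$ is the order type of $L$. Every countable ordinal is the type of a subset of $\mathbb Q$, and the theorem follows. □

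The next result contrasts with Corollary 4.4. We give $C(\mathbb R^n,\mathbb R^n)$ the topology of uniform convergence on compact sets.

**Corollary 6.2.** *For $n\ge2$, the continuous members of $\mathcal F$ form a complete coanalytic subset of $C(\mathbb R^n,\mathbb R^n)$. In particular, this set is not Borel.*

*Proof.* By Lemma 3.2, its complement is the projection of a Borel set of pairs consisting of a mapping and a sequence. So the set is coanalytic.

Let $f_L$ be the field of the preceding proof with $G=G_L$. The map $L\mapsto f_L$ is continuous on $2^{\mathbb Q}$, because only finitely many $q$ matter on a bounded set. If $L$ is well ordered, then $f_L\in\mathcal F$. Otherwise, start from $(e_1+e_2)$ and apply (b) and (9) along a decreasing sequence in $L$. This gives an infinite chain whose norms tend to infinity, so $f_L\notin\mathcal F$. Completeness follows from the second fact recalled in Section 2. □

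## 7. Cases in which δ-pseudomonotonicity is necessary

For $n=2$, Corollary 5.2 gives a cubic mapping of the plane that belongs to $\mathcal F$ and is not δ-pseudomonotone. We show that neither the dimension nor the degree can be lowered.

**Lemma 7.1.** *If $f\in\mathcal F$, $d\ne0$ and $\langle f(x),d\rangle\ge0$, then $\langle f(x+td),d\rangle\ge0$ for all large $t$.*

*Proof.* The point $x$ solves the problem on the half-line $x+\mathbb R_+d$. For large $t$, the point $y=x+td$ satisfies $\langle y,d\rangle>0$. If $\langle f(y),d\rangle<0$, then $y$ is exceptional, with $\mu=-\langle f(y),d\rangle/\langle y,d\rangle$. Such points must form a bounded set. □

**Theorem 7.2.** *Let $f\in\mathcal F$.*

1. *If $\dim H=1$, then $f$ is δ-pseudomonotone.*
2. *If $f$ is a continuous polynomial mapping of degree at most two, then $f$ is pseudomonotone.*

*Proof.* The first assertion is Lemma 7.1 with $d=\pm1$.

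For the second, write

$$\langle f(x+td),d\rangle=\langle f(x),d\rangle+t\langle f'(x)d,d\rangle+t^2p(d),$$

where $p$ is a cubic form independent of $x$.

Suppose that $p\equiv0$. If $\langle f'(x)d,d\rangle<0$, then the expression is positive for some $t$ and negative for all large $t$, which contradicts Lemma 7.1. Hence $f$ is monotone.

Suppose that $p\not\equiv0$. If $p(d)<0$, Lemma 7.1 gives $\langle f(x),d\rangle<0$ for every $x$. Since $p$ is odd, $p(d)>0$ gives $\langle f(x),d\rangle>0$ for every $x$. The set $\{p\ne0\}$ is dense. Thus $f$ never vanishes, and $\langle f(x),d\rangle\langle f(y),d\rangle\ge0$ for all $x,y,d$. All values of $f$ are therefore positive multiples of one vector, and (1) holds. □

The last result concerns a dummy variable, which does not enter the mapping but may enter the constraints. It is related to John's characterization of pseudomonotonicity by Minty variational inequalities on subsets [10].

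**Theorem 7.3.** *Let $g:H\to H$ be continuous, and define $f(u,t)=(g(u),0)$ on $H\times\mathbb R$. Then $f\in\mathcal F$ if and only if $g$ is pseudomonotone.*

*Proof.* If $g$ is pseudomonotone, so is $f$, and $f\in\mathcal F$.

Otherwise there are $u,h$ with $\langle g(u),h\rangle\ge0>\langle g(u+h),h\rangle$. Put $u_s=u+sh$ and

$$\Omega=\{(u_s,t):\ 0\le s<1,\ t\ge1/(1-s)\}.$$

This set is closed, convex and unbounded, and $(u,1)$ solves $VI(f,\Omega)$.

For $s$ near $1$, let $t=1/(1-s)$, $y=(u_s,t)$ and

$$\mu=-\frac{\langle g(u_s),h\rangle}{t^3+\langle u_s,h\rangle}>0.$$

For every $y'=(u_{s'},t')\in\Omega$, the convexity of $s\mapsto1/(1-s)$ gives

$$\langle f(y)+\mu y,\ y'-y\rangle=\mu t\,\big[t'-t-t^2(s'-s)\big]\ge0.$$

So $y$ is exceptional, and $\|y\|\to\infty$ as $s\to1$. Hence $f\notin\mathcal F$. □

## 8. Comments and open problems

Theorem 4.3 answers the second problem of [7] in Euclidean spaces, when the property is required on every unbounded closed convex set. For completely continuous fields on a separable Hilbert space of dimension at least two, Isac's class is the lowest level of a strictly increasing hierarchy. Its levels are indexed by the countable ordinals, and together they exhaust the fields in $\mathcal F$. By Theorem 7.3, any gain over pseudomonotonicity is lost when a dummy variable is added.

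We leave the following questions open.

(I) By Corollary 5.2, the supremum of the orders of polynomial mappings in $\mathcal F$, over all finite dimensions, is at least $\omega^\omega$. Is it equal to $\omega^\omega$?

(II) Which orders occur for cubic mappings?

(III) Does Theorem 4.3 have an analogue for completely continuous fields in infinite dimension?
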